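\documentclass[reqno,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The cost of certifying a Gaussian approximation]{The cost of certifying a Gaussian approximation to a well-conditioned posterior}
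\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Gaussian approximation to a posterior is most useful when it comes with a bound on its error.
The Fisher distance gives a cheap bound on the 2-Wasserstein error, but the bound can be very loose.
We determine how tight any bound computed from $n$ evaluations of the log posterior and its gradient can be.
We consider posteriors on $\R^d$ whose negative log density has Hessian within a fixed factor of the precision matrix of the approximation, and we measure error in standardized coordinates.
A bound must be valid with probability $2/3$ and may exceed the true error by a large constant factor plus an additive slack.
For large $d$ and $n$ between a power of $\log d$ and $2^{d-3}$, the smallest possible slack is $d^{1/8}n^{-3/4}+n^{-1/2}$ up to logarithmic factors, whereas the Fisher bound has slack of order $d^{1/2}$.
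In particular, constant slack costs $d^{1/6}$ evaluations, up to logarithmic factors.
The $d^{1/6}$ lower bound holds for all adaptive randomized procedures, even if the approximation is the Laplace approximation and only the error of the mean has to be covered.
The optimal rate is attained by a nonadaptive estimator of a smoothed Fisher distance.
\end{abstract}

\maketitle

\section{Introduction}

The Laplace approximation and Gaussian variational inference replace a posterior distribution by a Gaussian, from which means and uncertainties can be read off directly.
Whether these summaries can be trusted is a separate question.
\citet{HKCB} argue that it should be answered in Wasserstein distance, which controls the errors of means and standard deviations.
Building on \citet{BGG}, they bound the Wasserstein distance by a Fisher distance, an average of the difference between two score functions.
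Their bound needs no normalizing constant and can be estimated by sampling from the approximation.
They close by observing that it will generally be loose, and they suggest that a kernel-smoothed Fisher distance, such as a kernel Stein discrepancy \citep{GM}, might be tighter.

Other guarantees are now available.
For the Laplace approximation there are finite-sample bounds in terms of higher derivatives of the log posterior \citep{Dehaene,KGB,Katsevich}, and couplings of Markov chains give computable Wasserstein bounds for more general approximations \citep{BM}.
Lower bounds on the number of evaluations of the log density are known for sampling \citep{Chewi} and for estimating normalizing constants \citep{GLL}.
We know of no such lower bound for checking an approximation, and so of no benchmark against which the Fisher bound and its competitors can be judged.

We provide that benchmark for Gaussian approximations to strongly log-concave posteriors with bounded curvature.
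We call a procedure a certificate if, with probability at least $2/3$, its output lies between the 2-Wasserstein error $W$ and $\Lambda W+\delta$, where $\Lambda$ is a constant factor and $\delta$ is the slack.
We first show that the Fisher distance can be of order $d^{1/3}$ when $W$ is bounded, and that its slack is of order $d^{1/2}$.
We then prove our main result: in high dimension, a certificate that uses $n\le 2^{d-3}$ evaluations of the log posterior and its gradient has slack at least $d^{1/8}n^{-3/4}+n^{-1/2}$, up to logarithmic factors.
Finally, we attain this rate by smoothing the Fisher distance, provided that $\Lambda$ is large enough in terms of the curvature bounds and $n$ exceeds a power of $\log d$.

Smoothing therefore does repair the Fisher bound, at a price that cannot be avoided: constant slack takes about $d^{1/6}$ evaluations.
The lower bound covers Stein discrepancies with any kernel, Markov chain couplings, and every other method that sees the posterior only through these evaluations.
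It also separates checking from sampling.
According to a recent preprint \citep{OpenAI}, for every $\epsilon>0$ one can draw a sample within total variation distance $1/10$ of any of our hard posteriors using $O(d^{\epsilon})$ evaluations.

\section{Preliminaries}

We standardize the parameter $\theta\in\R^d$ so that the approximation is $\gamma=\mathcal N(0,I_d)$.
The posterior is $\Pi(\dee\theta)\propto e^{-U(\theta)}\dee\theta$, with mean $\mu_\Pi$, and we write
\[
U(\theta)=|\theta|^2/2+g(\theta),\qquad v=\nabla g .
\]
Here $|\cdot|$ is the Euclidean norm; $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ will denote the operator and Hilbert--Schmidt norms.
Fix $\kappa>1$, and let $\cP_\kappa$ be the class of posteriors for which $U$ is twice continuously differentiable and
\[
\kappa^{-1}I_d\preceq\nabla^2U(\theta)\preceq\kappa I_d\qquad(\theta\in\R^d).
\]
For these posteriors $\|\nabla^2g\|_\op\le\kappa-1$. Conversely, $\|\nabla^2 g\|_\op\le1-\kappa^{-1}$ implies $\Pi\in\cP_\kappa$.

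The 2-Wasserstein error and the $(2,\gamma)$-Fisher distance are
\[
W=\cW_2(\gamma,\Pi)=\inf_{X\sim\gamma,\ X'\sim\Pi}(\E|X-X'|^2)^{1/2},\qquad F=\|v\|_{L^2(\gamma)}.
\]
On $\cP_\kappa$, Theorems 4.1 and 5.2 of \citet{HKCB} give $|\mu_\Pi|\le W\le\kappa F$.

\begin{definition}
A \emph{procedure with $n$ evaluations} chooses points $\theta_1,\dots,\theta_n\in\R^d$ in turn, observes $U(\theta_i)$ and $\nabla U(\theta_i)$ after each choice, and outputs a number $B$.
Its choices may depend measurably on earlier observations and on independent randomness.
It is a \emph{$(\Lambda,\delta)$-certificate} if
\[
\pr(W\le B\le\Lambda W+\delta)\ge2/3\qquad(\Pi\in\cP_\kappa).
\]
\end{definition}

The procedure knows $d$ and $\kappa$, and its computation between evaluations is unrestricted.
We use $c$ and $C$ for positive constants that depend only on $\kappa$ and may change from line to line.
The constants $c_0,c_1,C_0,C_1$ and $d_0$ are absolute. We also set
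\[
L=\log(2nd),\qquad \varepsilon_{n,d}=d^{1/8}n^{-3/4}+n^{-1/2}.
\]

\section{Fisher distance and its smoothed version}

For $f\in L^2(\gamma)$, let $a_k(f)$ be the squared norm of its Hermite component of degree $k$, and define the seminorm
\[
S(f)=\Big\{\sum_{k\ge1}\frac{2a_k(f)}{k+1}\Big\}^{1/2}.
\]
Throughout, $Z$ has law $\gamma$. Since $a_1(f)=|\E\{Zf(Z)\}|^2$,
\begin{equation}\label{eq:S-basic}
|\E\{Zf(Z)\}|\le S(f)\le\|f\|_{L^2(\gamma)}.
\end{equation}
We abbreviate $S=S(g)$ and $a_k=a_k(g)$.
The quantity $S$ is a smoothed Fisher distance.
To see this, let
\[
v_t(y)=\E\,v\{(1-t)^{1/2}y+t^{1/2}Z\}\qquad(0\le t\le1).
\]
Then $\|v_t\|^2_{L^2(\gamma)}=\sum_k ka_k(1-t)^{k-1}$, which is nonincreasing in $t$, and so
\begin{equation}\label{eq:S-integral}
F^2=\sum_{k\ge1}ka_k,\qquad S^2=2\int_0^1t\,\|v_t\|^2_{L^2(\gamma)}\,\dee t .
\end{equation}
The next result lets us work with $S$ in place of $W$.

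\begin{proposition}\label{prop:equiv}
If $\Pi\in\cP_\kappa$, then $S/(2\kappa)\le W\le\kappa(\kappa+1)S$.
\end{proposition}

\begin{remark}
The link between $\cW_2$ and negative Sobolev norms is classical for infinitesimal perturbations \citep{OV} and for bounded density ratios \citep{Peyre}.
Our proof combines two known tools: the F\"ollmer coupling, as used by \citet{Lehec} and \citet{Mikulincer}, and the evolution variational inequality \citep{AGS}.
Related bounds on the Fisher information along the Ornstein--Uhlenbeck flow in terms of $\cW_2$ appear in \citet{CEP}.
\end{remark}

Comparing the series for $F$ and $S$ shows how loose the Fisher bound can be.

\begin{proposition}\label{prop:fisher}
(A) If $\Pi\in\cP_\kappa$, then $F\le C(W+d^{1/3}W^{1/3})$.

(B) For every $\xi\ge1$ there is $\Pi\in\cP_\kappa$ with $W\le Cd^{1/2}\xi^{-3}$ and $F\ge cd^{1/2}\xi^{-1}$.
\end{proposition}

Taking $\xi=d^{1/6}$ gives $W\le C$ and $F\ge cd^{1/3}$.
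Taking $\xi$ to be a large multiple of $\Lambda^{1/2}$ shows that, for any $\Lambda\geq 1$, the inequality $F\le\Lambda W+\delta$ can hold on $\cP_\kappa$ only if $\delta\ge c(d/\Lambda)^{1/2}$.

\section{Lower bounds for all certificates}

\begin{theorem}\label{thm:lower}
Let $\kappa>1$, $\Lambda\ge1$ and $d\ge d_0$.

(A) Suppose that $1\le n\le c_0d^{1/2}/\Lambda^2$ and that a procedure with $n$ evaluations satisfies
\begin{equation}\label{eq:weak-cert}
\pr(|\mu_\Pi|\le B\le\Lambda W+\delta)\ge2/3\qquad(\Pi\in\cP_\kappa).
\end{equation}
Then
\[
\delta\ge c\,d^{1/8}n^{-3/4}(\Lambda\log d)^{-1/2}.
\]

(B) If $1\le n\le2^{d-3}$, then every $(\Lambda,\delta)$-certificate with $n$ evaluations has
\[
\delta\ge c\,n^{-1/2}\{\log(2n)\}^{-4}.
\]

Both parts remain true if the procedure is required to work only when $U$ is infinitely differentiable and equals $|\theta|^2/2$ near the origin, in which case $\gamma$ is the Laplace approximation of $\Pi$.
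\end{theorem}

\begin{remark}
Condition \eqref{eq:weak-cert} is weaker than being a certificate.
Since $|\mu_\Pi|\le\cW_1(\gamma,\Pi)\le W$, part (A) also applies to certificates for the 1-Wasserstein error and to certificates for the error of the mean.
\end{remark}

Part (B) comes from a small bump that the procedure is unlikely to find.
Part (A) is more delicate.
We hide a slowly varying perturbation, which moves the posterior mean, beneath a random field with a large gradient and little effect on $W$.
The difficulty is that evaluations are exact and the field is smooth.
A procedure can follow gradients, or cluster its points to extract high derivatives, so the field cannot be treated as independent noise.
The next result shows that such strategies do not help.

Let $G$ be the smooth centered Gaussian field on $\R^d$ with covariance $\mathsf k(x,y)=e^{-|x-y|^2/2}$, and let $\cH$ be the reproducing kernel Hilbert space of $\mathsf k$.
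Write $s_\omega(x)=\sin(\omega^\top x)$.

\begin{proposition}\label{prop:detect}
Let $d\ge d_0$, $1\le n\le d^{1/2}/4$ and $A=1/(64n^{1/2})$.
Let $\omega$ be uniform on $\{-d^{-1/4},d^{-1/4}\}^d$ and independent of $G$.
For any procedure making $n$ evaluations of a function and its gradient, the laws of its output on $G$ and on $G+As_\omega$ are within total variation distance $1/10$.
\end{proposition}

The proof uses a truncated second moment of the likelihood ratio, a standard device in minimax testing \citep{IS}; \citet{SER} use truncated likelihoods for adaptive matrix--vector queries.
The main ingredient is an interpolation bound that is uniform over all placements of the points.

\begin{lemma}\label{lem:interp}
For any $x_1,\dots,x_n,\omega\in\R^d$ and $\varphi\in\R$, there is $f\in\cH$ with the same value and gradient as $x\mapsto\sin(\omega^\top x+\varphi)$ at every $x_j$ and with $\|f\|_\cH^2\le2n\,e^{|\omega|^2/2}$.
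\end{lemma}

\begin{remark}
For a constant function and values only, such a bound is equivalent, up to the factor 2, to the Gaussian-kernel case of the variant of Schur's product theorem due to \citet{Vybiral}.
We borrow the idea of writing the kernel as a square.
What matters here is that the $nd$ gradient constraints can be met at no further cost.
\end{remark}

\section{A matching certificate}

We estimate the integral in \eqref{eq:S-integral} on a dyadic grid.
Let $J=\lceil\log_2(2nd)\rceil$ and $m=\lceil32L\rceil$, and let $N=2^k$ be the largest power of two not exceeding $n/(2J^2m^2)$.
Choose $C_0$ so that $n\ge C_0L^4$ implies $N\ge8$.
For each $t\in\{2^{-1},\dots,2^{-J}\}$ and each $l=2,\dots,k$, do the following with $b=N2^{-l}$.
\begin{enumerate}
\item Draw $m2^l$ independent centers from $\gamma$.
\item For each center $y$, draw $2b$ independent points from $\mathcal N\{(1-t)^{1/2}y,tI_d\}$. Average $v$ over the first $b$ points and over the last $b$ points, and take the inner product of the two averages. Repeat this $m$ times, and let $\hat R(y)$ be the positive part of the median.
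\item Let $\hat q_l(t)$ be the $m$th largest of the values $\hat R(y)$.
\end{enumerate}
Finally, set
\[
\hat e(t)=\sum_{l=2}^k2^{-l}\hat q_l(t),\qquad \hat Q=\sum_{j=1}^J4^{-j}\hat e(2^{-j}).
\]
The method uses at most $2Jkm^2N\le n$ gradient evaluations, at points that are chosen in advance and have marginal law $\gamma$.
The index $l$ trades the number of centers against the effort spent on each, as in Levin's work investment strategy \citep[see][]{Goldreich}.

\begin{theorem}\label{thm:upper}
For each $\kappa>1$ there are constants $C'$ and $\Lambda_0$ with the following property.
If $n\ge C_0L^4$ and $\Pi\in\cP_\kappa$, then $B=C'(\hat Q^{1/2}+L^4\varepsilon_{n,d})$ satisfies
\[
W\le B\le\Lambda_0W+CL^4\varepsilon_{n,d}
\]
with probability at least $1-1/(nd)$.
\end{theorem}

Together, Theorems \ref{thm:lower} and \ref{thm:upper} identify the optimal rate.

\begin{corollary}\label{cor:rate}
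Fix $\kappa>1$ and $\Lambda\ge\Lambda_0$.

(A) If $d\ge d_0$ and $C_0L^4\le n\le2^{d-3}$, the infimum $\delta^\star$ of the slacks of certificates with factor $\Lambda$ and $n$ evaluations satisfies
\[
c\,\Lambda^{-1/2}L^{-4}\varepsilon_{n,d}\le\delta^\star\le CL^4\varepsilon_{n,d}.
\]

(B) For all large $d$, the least number of evaluations of a $(\Lambda,1)$-certificate lies between $c\,d^{1/6}(\Lambda\log d)^{-2/3}$ and $Cd^{1/6}(\log d)^{16/3}$.
\end{corollary}

\section{Discussion}

For Gaussian approximations on $\cP_\kappa$, our results settle the worst-case tradeoff between tightness and number of evaluations, up to a constant multiplicative factor and logarithmic factors in the slack.
A polylogarithmic number of gradients already reduces the slack from $d^{1/2}$ to about $d^{1/8}$.
About $d^{1/6}$ gradients make it constant, and beyond $d^{1/2}$ gradients it follows the usual Monte Carlo rate.
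Adaptivity and access to the values of the log posterior improve none of these exponents.

The lower bounds concern black-box access, so they leave room for bounds that exploit the analytic form of a particular model.
We have not optimized the logarithmic factors or the dependence on $\kappa$, and the matching upper bound does not cover factors $\Lambda$ close to one or the 1-Wasserstein distance.
It would also be useful to extend it to non-Gaussian approximations such as coreset posteriors.

\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{prop:equiv}}

Let $f=\dee\Pi/\dee\gamma\propto e^{-g}$, and let $(X_s)_{0\le s\le1}$ be the coordinate process under Wiener measure reweighted by $f(X_1)$, with filtration $(\cF_s)$.
We use the following standard facts about this F\"ollmer process \citep{Lehec,Mikulincer}.
First, $X_1\sim\Pi$, and $X_s$ has the law of $sX_1+\{s(1-s)\}^{1/2}Z$ with $Z$ independent of $X_1$.
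Second, with $u_s=-\E\{v(X_1)\mid\cF_s\}$, the process $Y_s=X_s-\int_0^su_r\,\dee r$ is an $(\cF_s)$-Brownian motion.
Third, the Kullback--Leibler divergence of the law of $X_s$ from that of $Y_s$ equals $\frac12\int_0^s\E|u_r|^2\dee r$.

In this proof $\|\cdot\|$ and $\ip\cdot\cdot$ refer to the space of square-integrable random vectors.
On this space define $\cK\xi=\int_0^1\E(\xi\mid\cF_s)\,\dee s$.
As an average of orthogonal projections, $\cK$ is self-adjoint and $0\preceq\cK^2\preceq\cK\preceq I$.
The tower property gives
\begin{equation}\label{eq:K}
\|\cK\xi\|^2=2\int_0^1(1-s)\|\E(\xi\mid\cF_s)\|^2\dee s .
\end{equation}
Put $D=X_1-Y_1=-\cK v(X_1)$ and $w=-\cK v(Y_1)$.
Since $\E\{v(Y_1)\mid\cF_s\}=v_{1-s}(s^{-1/2}Y_s)$, Eqs.~\eqref{eq:S-integral} and \eqref{eq:K} show that $\|w\|=S$.

We first compare $\|D\|$ with $S$.
We have $v(X_1)-v(Y_1)=HD$, where $H=\int_0^1\nabla^2g(Y_1+sD)\,\dee s$ satisfies $\kappa^{-1}I_d\preceq I_d+H\preceq\kappa I_d$.
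Hence $w-D=\cK(HD)$, and so $S\le\kappa\|D\|$.
Moreover,
\[
\|w-D\|^2\le\ip{HD}{\cK(HD)}=\ip{HD}{w-D}.
\]
Expanding and dropping $\|w\|^2$ gives
\[
\kappa^{-1}\|D\|^2\le\ip{(I_d+H)D}{D}\le\ip{(2I_d+H)D}{w}\le(\kappa+1)\|D\|S .
\]
Since $(Y_1,X_1)$ is a coupling of $\gamma$ and $\Pi$, we obtain $W\le\|D\|\le\kappa(\kappa+1)S$.

It remains to show that $\|D\|\le2W$.
Let $\Pi_\tau$ be the law of $e^{-\tau}X_1+(1-e^{-2\tau})^{1/2}Z$, which is the law of $s^{-1/2}X_s$ when $s=e^{-2\tau}$.
By \eqref{eq:K} and the third fact above,
\[
\|D\|^2=2\int_0^1\!\!\int_0^s\E|u_r|^2\dee r\,\dee s=8\int_0^\infty e^{-2\tau}\KL(\Pi_\tau\,\|\,\gamma)\,\dee\tau .
\]
The evolution variational inequality for the Ornstein--Uhlenbeck flow \citep[Theorems 11.1.4 and 11.2.8]{AGS} implies that $\frac12\frac{\dee}{\dee\tau}\cW_2(\Pi_\tau,\gamma)^2\le-\KL(\Pi_\tau\,\|\,\gamma)$ for almost every $\tau$.
Thus $\int_0^\infty\KL(\Pi_\tau\,\|\,\gamma)\,\dee\tau\le W^2/2$ and $\|D\|^2\le4W^2$. \qed

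\section{Proof of Proposition \ref{prop:fisher}}

(A) We have $\sum_kk(k-1)a_k=\E\|\nabla^2g(Z)\|_\HS^2\le\kappa^2d$ and $a_1\le S^2$. Therefore
\begin{equation}\label{eq:moments}
\sum_{k\ge1}a_k/k\le S^2,\qquad F^2\le\sum_{k\ge1}k^2a_k\le S^2+2\kappa^2d .
\end{equation}
Let $\sigma^2=\sum_{k\ge1}a_k$ be the variance of $g(Z)$.
H\"older's inequality gives $F^2\le S^{2/3}(S^2+2\kappa^2d)^{2/3}$ and $\sigma^2\le S^{4/3}(S^2+2\kappa^2d)^{1/3}$. Hence
\begin{equation}\label{eq:sigma}
F\le S+Cd^{1/3}S^{1/3},\qquad\sigma\le S+Cd^{1/6}S^{2/3}.
\end{equation}
The first inequality and Proposition \ref{prop:equiv} prove (A). The second is used in Appendix \ref{app:upper}.

(B) Let $(Z,Z_t)$ be jointly Gaussian, with marginals $\gamma$ and cross-covariance $(1-t)I_d$.
Then $\E\{f(Z)f(Z_t)\}=\sum_{k\ge0}a_k(f)(1-t)^k$, so
\begin{equation}\label{eq:S-corr}
S(f)^2\le2\int_0^1\E\{f(Z)f(Z_t)\}\,\dee t .
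\end{equation}
For $f(\theta)=\cos(\xi\theta_1)$ the integrand is $\{e^{-\xi^2t}+e^{-\xi^2(2-t)}\}/2\le e^{-\xi^2t}$, and so $S(f)^2\le2\xi^{-2}$.
Take $g(\theta)=(1-\kappa^{-1})\xi^{-2}\sum_i\cos(\xi\theta_i)$, for which $\Pi\in\cP_\kappa$.
The nonconstant Hermite components of different summands are orthogonal, so $S^2\le2d\xi^{-6}$.
Also $F^2=(1-\kappa^{-1})^2d\xi^{-2}(1-e^{-2\xi^2})/2$.
Now apply Proposition \ref{prop:equiv}. \qed

\section{Proof of Lemma \ref{lem:interp}}

Define unit vectors $\Phi_x\in L^2(\R^d)$ by $\Phi_x(z)=\pi^{-d/4}e^{-|z-x|^2/2}$.
Then $\ip{\Phi_x}{\Phi_y}=e^{-|x-y|^2/4}$, so $\mathsf k(x,y)$ is the Hilbert--Schmidt inner product of $\Phi_x\otimes\Phi_x$ and $\Phi_y\otimes\Phi_y$.
By the feature-map description of $\cH$ \citep[Theorem 4.21]{SC}, every Hilbert--Schmidt operator $T$ defines a function $f_T(x)=\ip{T\Phi_x}{\Phi_x}$ with $\|f_T\|_\cH\le\|T\|_\HS$.

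Let $M$ be multiplication by $e^{|\omega|^2/4}\sin(\omega^\top z+\varphi)$.
Since $\Phi_x^2$ is the density of $\mathcal N(x,I_d/2)$, we have $\ip{M\Phi_x}{\Phi_x}=\sin(\omega^\top x+\varphi)$.
Let $P$ be the orthogonal projection onto the span of $\Phi_{x_1},\dots,\Phi_{x_n}$, let $P^\perp=I-P$, and put
\[
T=M-P^\perp MP^\perp=PM+P^\perp MP .
\]
The last two terms have orthogonal ranges, rank at most $n$, and operator norm at most $e^{|\omega|^2/4}$.
Hence $\|T\|_\HS^2\le2ne^{|\omega|^2/2}$.
For each $j$,
\begin{align*}
|\sin(\omega^\top x+\varphi)-f_T(x)|&=|\ip{MP^\perp\Phi_x}{P^\perp\Phi_x}|\\
&\le e^{|\omega|^2/4}\|\Phi_x-\Phi_{x_j}\|^2\le e^{|\omega|^2/4}|x-x_j|^2/2 .
\end{align*}
So the two functions have the same value and gradient at $x_j$. \qed

\section{Proof of Proposition \ref{prop:detect}}

After conditioning on its internal randomness, we may assume that the procedure is deterministic.
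We may also assume that it evaluates exactly $n$ distinct points $x_1,\dots,x_n$.

\emph{Likelihood ratios.}
For a smooth function $h$, let $h[i]\in\R^{i(d+1)}$ list its values and gradients at $x_1,\dots,x_i$.
Let $\Gamma_i$ be the covariance matrix of $G[i]$ when the points are regarded as fixed.
It is invertible, because the spectral measure $\gamma$ of $G$ has full support and exponentials with distinct frequencies are linearly independent over the polynomials.
Define
\[
\ip{h}{h'}_i=h[i]^\top\Gamma_i^{-1}h'[i],\qquad\|h\|_i^2=\ip hh_i .
\]
As $\Gamma_i$ is the Gram matrix in $\cH$ of the evaluation functionals, Bessel's inequality gives $\|f\|_i\le\|f\|_\cH$ for $f\in\cH$.

Let $\pr_h$ be the law of the observations when the procedure is run on $G+h$.
Each $x_i$ is a function of the earlier observations.
By induction on $i$, the conditional law of the field given the first $i$ observations is therefore the Gaussian conditional law for fixed points.
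Multiplying the successive conditional densities, we find that the vector $y$ of the first $i$ observations has density $\mathcal N(y;h[i],\Gamma_i)$, where the points are evaluated along $y$.
Its likelihood ratio with respect to $\pr_0$ is
\[
\ell_i(h)=\exp\big(h[i]^\top\Gamma_i^{-1}y-\|h\|_i^2/2\big).
\]
Under $\pr_0$ this is a martingale with mean one, and
\begin{equation}\label{eq:product}
\ell_i(h)\ell_i(h')=\ell_i(h+h')\exp\ip{h}{h'}_i .
\end{equation}

\emph{A deterministic bound.}
Let $E_i$ be the linear span of $x_1,\dots,x_i$, and let $P_i$ be the orthogonal projection onto it, with $P_0=0$.
We claim that if $|P_i\omega|\le1$ and $|P_i\omega'|\le1$, then
\begin{equation}\label{eq:key}
|\ip{s_\omega}{s_{\omega'}}_i|\le4n(2+|\omega^\top\omega'|).
\end{equation}
Write $\omega=\omega_\parallel+\omega_\perp$ with $\omega_\parallel=P_i\omega$, and likewise for $\omega'$.
If $e$ is a unit vector orthogonal to $E_i$, and $x,y\in E_i$, then differentiating $\mathsf k$ shows that
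\[
\E\{\partial_eG(x)G(y)\}=0,\qquad\E\{\partial_eG(x)\nabla G(y)\}=\mathsf k(x,y)\,e .
\]
In an orthonormal basis adapted to $E_i$, the matrix $\Gamma_i$ is thus block diagonal.
One block contains the values and the derivatives along $E_i$.
Each orthogonal direction contributes a copy of $\Gamma^\circ=\{\mathsf k(x_j,x_{j'})\}_{j,j'\le i}$.
Consequently,
\[
\ip{s_\omega}{s_{\omega'}}_i=\ip{s_{\omega_\parallel}}{s_{\omega'_\parallel}}_i+(\omega_\perp^\top\omega'_\perp)\,z^\top(\Gamma^\circ)^{-1}z',
\]
where $z_j=\cos(\omega_\parallel^\top x_j)$ and $z'$ is defined analogously.
Lemma \ref{lem:interp} with $\varphi=0$ gives $\|s_{\omega_\parallel}\|_i^2\le2ne^{1/2}\le4n$.
With $\varphi=\pi/2$, and Bessel's inequality for the values alone, it gives $z^\top(\Gamma^\circ)^{-1}z\le4n$.
The same bounds hold for $\omega'$.
Since $|\omega_\perp^\top\omega'_\perp|\le|\omega^\top\omega'|+1$, the Cauchy--Schwarz inequality proves \eqref{eq:key}.

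\emph{The procedure does not align with $\omega$.}
Put $h_\omega=As_\omega$ and $\lambda=4nA^2=2^{-10}$, and let $\mathcal G_\omega$ be the event $|P_n\omega|\le1$.
We write $\E_\omega$ for the average over $\omega=d^{-1/4}\zeta$, where $\zeta$ is a vector of random signs.
For a fixed projection $P$ of rank at most $n$,
\[
\E_\omega e^{|P\zeta|^2/4}=\E_\omega\E\,e^{\zeta^\top PZ/\sqrt2}\le\E\,e^{|PZ|^2/4}\le2^{n/2}.
\]
Under $\pr_0$ the points do not depend on $\omega$. Since $n\le d^{1/2}/4$, Markov's inequality gives
\begin{equation}\label{eq:null}
\E_\omega\pr_0(\mathcal G_\omega^c)\le2^{n/2}e^{-\sqrt d/4}\le e^{-\sqrt d/8}.
\end{equation}
For fixed $\omega$, let $\tau=\max\{i\le n:|P_i\omega|\le1\}$.
The first $i$ observations determine $x_{i+1}$, so $\tau$ is a stopping time, and $\mathcal G_\omega^c=\{\tau<n\}$ is determined at time $\tau$.
By \eqref{eq:product}, \eqref{eq:key}, optional stopping and $|\omega|^2=d^{1/2}$,
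\[
\E_0\{\ell_\tau(h_\omega)^2\}\le e^{\lambda(2+\sqrt d)}\,\E_0\{\ell_\tau(2h_\omega)\}\le e^{\sqrt d/16}.
\]
Now $\pr_{h_\omega}(\mathcal G_\omega^c)=\E_0\{\ell_\tau(h_\omega)1_{\mathcal G_\omega^c}\}$.
The Cauchy--Schwarz inequality and \eqref{eq:null} yield
\[
p=\E_\omega\pr_{h_\omega}(\mathcal G_\omega^c)\le e^{\sqrt d/32}e^{-\sqrt d/16}=e^{-\sqrt d/32}.
\]

\emph{The second moment.}
Let $\tilde\ell=\E_\omega\{\ell_n(h_\omega)1_{\mathcal G_\omega}\}$, so that $\E_0\tilde\ell=1-p$.
If $\omega'$ is an independent copy of $\omega$, then $\omega^\top\omega'$ is $d^{-1/2}$ times a sum of $d$ independent signs, and $\E e^{|\omega^\top\omega'|}\le2e^{1/2}$.
By \eqref{eq:product}, \eqref{eq:key} and Jensen's inequality,
\[
\E_0\tilde\ell^2\le\E\,e^{\lambda(2+|\omega^\top\omega'|)}\le(2e^{5/2})^\lambda\le e^{4\lambda}.
\]
The total variation distance between $\pr_0$ and $\E_\omega\pr_{h_\omega}$ equals $\E_0\{1-\E_\omega\ell_n(h_\omega)\}_+$.
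This is at most
\[
\{\E_0(1-\tilde\ell)^2\}^{1/2}\le(e^{4\lambda}-1+2p)^{1/2},
\]
which is at most $1/10$ for large $d$. \qed

\section{Proof of Theorem \ref{thm:lower}}

\emph{Part (A): the hard posteriors.}
Fix a smooth function $\chi_0:\R\to[0,1]$ that equals one on $[1/2,2]$ and vanishes outside $[1/4,4]$, and let $\chi(\theta)=\chi_0(|\theta|^2/d)$.
Up to absolute constants, $|\nabla\chi|$ is at most $d^{-1/2}$ and $\|\nabla^2\chi\|_\op$ is at most $d^{-1}$.
Chernoff's bound gives $\gamma(\chi\ne1)\le2e^{-d/12}$.
With $G$, $A$ and $\omega$ as in Proposition \ref{prop:detect}, define
\[
g_0(\theta)=\alpha\chi(\theta)G(\theta/r),\qquad g_\omega(\theta)=g_0(\theta)+\alpha A\chi(\theta)s_\omega(\theta/r),
\]
where
\[
r^2=\frac{c_1d^{3/4}}{\Lambda n^{1/2}},\qquad\alpha=\frac{c_\kappa r^2}{(d\log d)^{1/2}}.
\]
The constants $c_1\le1/2$ and $c_\kappa$ are chosen below, and $c_0=c_1^2$.
The hypothesis on $n$ gives $n\le d^{1/2}/4$ and $d^{1/4}\le r\le d^{3/8}$.
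So the frequency $w=\omega/r$ of the added wave satisfies $d^{-1/8}\le|w|\le1$.
Both $g_0$ and $g_\omega$ are smooth and vanish near the origin.
Set
\[
\rho=\alpha A|w|=\frac{c_\kappa c_1^{1/2}}{64}\,d^{1/8}n^{-3/4}(\Lambda\log d)^{-1/2}.
\]
We will show that $\delta>\rho/4$.

\emph{Curvature.}
For $j=0,1,2$, consider the Gaussian process $\partial_u^jG(x)$ indexed by $|x|\le2d^{1/2}$ and $|u|=1$.
Its variance is at most 3. The variance of its increment between $(x,u)$ and $(x',u')$ is
\[
\int\big|(u^\top\xi)^je^{\mathrm i\xi^\top x}-(u'^\top\xi)^je^{\mathrm i\xi^\top x'}\big|^2\gamma(\dee\xi),
\]
which is at most an absolute constant times $|x-x'|^2+|u-u'|^2$.
In the canonical metric, the index set therefore has diameter at most 4 and covering numbers at most $(C_1d^{1/2}/\epsilon)^{2d}$ at scales $\epsilon\le4$.
We apply Dudley's entropy bound \citep[Theorem 8.1.3]{Vershynin} and Markov's inequality, enlarging $C_1$ as needed.
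With probability at least $0.99$,
\begin{equation}\label{eq:sup}
\max\{|G(x)|,|\nabla G(x)|,\|\nabla^2G(x)\|_\op\}\le C_1(d\log d)^{1/2}\qquad(|x|\le2d^{1/2}).
\end{equation}
We have $1\le r\le d^{1/2}$, $A\le1$ and $|w|^2=d^{1/2}/r^2$.
On the event \eqref{eq:sup}, the product rule thus bounds the Hessians of $g_0$ and of every $g_\omega$, at all points, by an absolute constant times $\alpha r^{-2}(d\log d)^{1/2}=c_\kappa$.
Choose $c_\kappa$ so that this bound is at most $K=\min(1-\kappa^{-1},1/100)$.
The corresponding posteriors $\Pi_0$ and $\Pi_\omega$ then lie in $\cP_\kappa\cap\cP_2$.
In particular, Proposition \ref{prop:equiv} gives $W\le6S$ for each of them.

\emph{The field has little effect on $W$.}
Write $G_r=G(\cdot/r)$.
In \eqref{eq:S-corr} we have $Z-Z_t\sim\mathcal N(0,2tI_d)$, so averaging over $G$ gives
\[
\E\,S(G_r)^2\le2\int_0^1(1+2t/r^2)^{-d/2}\dee t\le\frac{2r^2}{d-2}.
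\]
By \eqref{eq:S-basic}, $\E\,S\{(1-\chi)G_r\}^2\le2e^{-d/12}$.
So with probability at least $0.99$, after enlarging $C_1$ again,
\begin{equation}\label{eq:small}
S(g_0)\le C_1\alpha rd^{-1/2}=64C_1c_1\rho/\Lambda\le\rho/(100\Lambda),
\end{equation}
where we have chosen $c_1=\min\{1/2,1/(6400C_1)\}$.
Let $\Omega$ be the event that \eqref{eq:sup} and \eqref{eq:small} both hold.
It depends only on $G$ and has probability at least $0.98$.
On $\Omega$,
\[
\Lambda\,\cW_2(\gamma,\Pi_0)\le0.06\rho .
\]

\emph{The wave moves the mean.}
We have $\E\{Zs_w(Z)\}=we^{-|w|^2/2}$. For large $d$, \eqref{eq:S-basic} therefore gives
\begin{gather*}
|\E\{Z\chi(Z)s_w(Z)\}|\ge e^{-1/2}|w|-\gamma(\chi\ne1)^{1/2}\ge|w|/2,\\
S(\chi s_w)\le\|s_w\|_{L^2(\gamma)}\le|w| .
\end{gather*}
Together with \eqref{eq:S-basic} and \eqref{eq:small}, these show that on $\Omega$,
\[
|\E\nabla g_\omega(Z)|=|\E\{Zg_\omega(Z)\}|\ge0.49\rho,\qquad S(g_\omega)\le1.01\rho .
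\]
The score of $\Pi_\omega$ has mean zero, so $\mu_{\Pi_\omega}=-\int\nabla g_\omega\,\dee\Pi_\omega$.
As $\nabla g_\omega$ is $K$-Lipschitz,
\[
|\mu_{\Pi_\omega}|\ge|\E\nabla g_\omega(Z)|-K\,\cW_2(\gamma,\Pi_\omega)\ge0.49\rho-0.0606\rho>0.4\rho .
\]

\emph{Conclusion.}
Suppose that \eqref{eq:weak-cert} holds with $\delta\le\rho/4$, and extend the procedure arbitrarily to inputs outside the class.
The event $B>0.4\rho$ has probability at most $1/3+0.02$ when $g=g_0$, and at least $2/3-0.02$ when $g=g_\omega$.
But an evaluation of $U$ and $\nabla U$ at $\theta$ can be simulated by one evaluation of $G$, or of $G+As_\omega$, and its gradient at $\theta/r$.
By Proposition \ref{prop:detect}, the two probabilities differ by at most $1/10$. This is a contradiction.

\emph{Part (B).}
Let $k=\lceil\log_2n\rceil+3\le d$, so that $8n\le2^k\le16n$.
Fix a smooth function $\psi:\R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$.
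For $\zeta\in\{-1,1\}^k$, let
\[
g_\zeta(\theta)=\beta\prod_{i=1}^k\psi(k\zeta_i\theta_i).
\]
The Hessian of $g_\zeta$ has at most $k^2$ nonzero entries, each at most $C\beta k^2$ in size.
So the posterior $\Pi_\zeta$ lies in $\cP_\kappa$ if $\beta=ck^{-3}$.
The $2^k$ functions have disjoint supports, none containing the origin.

Run the certificate on $g=0$, for which $W=0$. Then $B\le\delta$ with probability at least $2/3$.
For some $\zeta$, the probability that an evaluation falls in the support of $g_\zeta$ is at most $n2^{-k}\le1/8$.
On $g_\zeta$, the output therefore satisfies $B\le\delta$ with probability at least $2/3-1/8>1/3$.
It also satisfies $B\ge\cW_2(\gamma,\Pi_\zeta)$ with probability at least $2/3$. Hence $\delta\ge\cW_2(\gamma,\Pi_\zeta)$.

To bound this distance from below, note that $\gamma(g_\zeta=\beta)\ge2^{-k}(1-0.8/k)^k\ge2^{-k}/5$ and $\gamma(g_\zeta=0)\ge1/2$.
So the variance of $g_\zeta(Z)$ is $\sigma^2\ge\beta^22^{-k}/10$.
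Each of the first $k$ partial derivatives of $g_\zeta$ is at most $C\beta k$ in size and vanishes outside a set of measure $2^{-k}/k$.
Thus $F^2\le C\beta^2k^22^{-k}$.
By \eqref{eq:moments} and the Cauchy--Schwarz inequality, $\sigma^2\le SF$, so $S\ge c\,2^{-k/2}k^{-4}$.
Proposition \ref{prop:equiv} completes the proof. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $\Sigma_t(y)$ be the covariance matrix of $v\{(1-t)^{1/2}y+t^{1/2}Z\}$, and recall that $\sigma^2$ is the variance of $g(Z)$.
The dimension enters the sampling error only through the following lemma.
We use the Gaussian Poincar\'e and concentration inequalities \citep[Theorems 3.20 and 5.6]{BLM}.

\begin{lemma}\label{lem:cov}
For $0<t\le1$, we have $\|\Sigma_t(y)\|_\op\le\kappa^2$, the function $y\mapsto\|\Sigma_t(y)\|_\HS$ is $2\kappa^2$-Lipschitz, and $\int\|\Sigma_t\|_\HS^2\,\dee\gamma\le2\kappa^2\sigma^2$.
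\end{lemma}

\begin{proof}
The first claim is the Poincar\'e inequality, since $v$ is $\kappa$-Lipschitz.

For the second, let $\xi_y=v\{(1-t)^{1/2}y+t^{1/2}Z\}-v_t(y)$.
Then $\E|\xi_y-\xi_{y'}|^2\le\kappa^2|y-y'|^2$ and
\[
\Sigma_t(y)-\Sigma_t(y')=\E\{(\xi_y-\xi_{y'})\xi_y^\top\}+\E\{\xi_{y'}(\xi_y-\xi_{y'})^\top\}.
\]
For any matrix $M$ with $\|M\|_\HS=1$ and any $y$, the first claim gives $\E|M\xi_y|^2\le\kappa^2$.
Pairing each term on the right with such an $M$ shows that its Hilbert--Schmidt norm is at most $\kappa^2|y-y'|$.

For the third, fix $y$ and let $h(z)$ be $g\{(1-t)^{1/2}y+t^{1/2}z\}$ minus its Hermite components of degrees zero and one.
Then $\nabla h(Z)=t^{1/2}\xi_y$ and $\|\nabla^2h\|_\op\le t\kappa$.
For $\|M\|_\HS=1$, put $u=M\nabla h$ and $\mathsf Du(z)=z^\top u(z)-\operatorname{div}u(z)$.
We use the Gaussian divergence inequality $\E(\mathsf Du)^2\le\E|u|^2+\E\|\nabla u\|_\HS^2$ \citep[Proposition 1.3.1]{Nualart}.
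Since $\E u=0$, the Poincar\'e inequality bounds its right side by $2\E\|\nabla u\|^2_\HS\le2t^2\kappa^2$.
Integration by parts now gives
\[
t\operatorname{tr}\{M\Sigma_t(y)\}=\E(\nabla h^\top u)=\E(h\,\mathsf Du)\le2^{1/2}t\kappa(\E h^2)^{1/2}.
\]
So $\|\Sigma_t(y)\|_\HS^2$ is at most $2\kappa^2$ times the variance of $g\{(1-t)^{1/2}y+t^{1/2}Z\}$.
Averaging over $y\sim\gamma$ and using the law of total variance proves the claim.
\end{proof}

\emph{One center.}
Fix $t$ and $l$, and write $R(y)=|v_t(y)|^2$.
Given the center $y$, each inner product in step 2 has mean $R(y)$ and variance
\[
2b^{-1}v_t(y)^\top\Sigma_t(y)v_t(y)+b^{-2}\|\Sigma_t(y)\|_\HS^2 .
\]
By Chebyshev's inequality, with probability at least $3/4$ its error is at most
\[
2\kappa\{2R(y)/b\}^{1/2}+2\|\Sigma_t(y)\|_\HS/b\le R(y)/2+\{4\kappa^2+2\|\Sigma_t(y)\|_\HS\}/b .
\]
By Hoeffding's inequality, $\hat R(y)$ obeys the same bound except with probability $e^{-m/8}$.
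By Lemma \ref{lem:cov} and Gaussian concentration, $\|\Sigma_t(y)\|_\HS\le2^{1/2}\kappa\sigma+2\kappa^2(2m)^{1/2}$ except with probability $e^{-m}$ over $y$.
Outside these two events,
\begin{equation}\label{eq:center}
R(y)/2-\nu/b\le\hat R(y)\le3R(y)/2+\nu/b,\qquad\nu=C(\sigma+L).
\end{equation}

\emph{One smoothing level.}
Let $q(u)=\inf\{z:\gamma(R>z)\le u\}$.
This function is nonincreasing, and $e(t)=\|v_t\|^2_{L^2(\gamma)}$ equals $\int_0^1q(u)\,\dee u$.
Represent the values of $R$ at the $m2^l$ centers as the images under $q$ of independent uniform variables.
By Chernoff's bounds, the $m$th smallest of these variables lies in $[2^{-l-1},2^{1-l}]$ except with probability $2e^{-m/8}$.
There are at most $n$ centers and at most $n$ pairs $(t,l)$.
So, with probability at least $1-4ne^{-m/8}\ge1-1/(nd)$, none of the exceptional events occurs.
We assume this from now on. Then \eqref{eq:center} gives
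\[
q(2^{1-l})/2-\nu2^l/N\le\hat q_l(t)\le3q(2^{-l-1})/2+\nu2^l/N .
\]
By monotonicity of $q$,
\[
\sum_{l=2}^k2^{-l}q(2^{-l-1})\le4e(t),\qquad\sum_{l=2}^k2^{-l}q(2^{1-l})\ge\frac12\int_{2/N}^1q(u)\,\dee u .
\]
Since $R^{1/2}$ is $\kappa$-Lipschitz, Gaussian concentration gives $q(u)\le2e(t)+4\kappa^2\log(1/u)$.
As $N\ge8$, it follows that $\int_0^{2/N}q(u)\,\dee u\le e(t)/2+CL/N$.
Combining these estimates,
\begin{equation}\label{eq:level}
e(t)/8-\mathcal E\le\hat e(t)\le6e(t)+\mathcal E,\qquad\mathcal E=CL(\sigma+L)/N .
\end{equation}

\emph{All levels.}
Let $Q=\sum_{j=1}^J4^{-j}e(2^{-j})$.
Because $e(t)$ is nonincreasing and $e(0)=F^2$, Eq.~\eqref{eq:S-integral} gives
\[
3Q/4\le S^2\le3Q+4^{-J}F^2 .
\]
By \eqref{eq:moments}, $4^{-J}F^2\le S^2/2+\kappa^2/n$, and so $Q\ge S^2/6-C/n$.
Next, \eqref{eq:sigma} and Young's inequality give
\[
\mathcal E\le CL(S+d^{1/6}S^{2/3}+L)/N\le S^2/100+C\Delta^2,
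\]
where $\Delta^2=L^2(d^{1/4}N^{-3/2}+N^{-1})$.
Summing \eqref{eq:level} with weights $4^{-j}$, we obtain
\[
S^2/100-C\Delta^2\le\hat Q\le9S^2+C\Delta^2 .
\]
Finally, $N\ge cn/L^4$, so $\Delta\le CL^4\varepsilon_{n,d}$.
The theorem now follows from Proposition \ref{prop:equiv}. \qed

\section{Proof of Corollary \ref{cor:rate}}

(A) The upper bound is Theorem \ref{thm:upper}.
If $n\le c_0d^{1/2}/\Lambda^2$, then $\varepsilon_{n,d}\le2d^{1/8}n^{-3/4}$, and the lower bound follows from Theorem \ref{thm:lower}(A).
Otherwise $\varepsilon_{n,d}\le C\Lambda^{1/2}n^{-1/2}$, and it follows from Theorem \ref{thm:lower}(B).

(B) By Theorem \ref{thm:lower}(A) with $\delta=1$, either $n\ge c\,d^{1/6}(\Lambda\log d)^{-2/3}$ or $n>c_0d^{1/2}/\Lambda^2$.
For large $d$ the second alternative implies the first.
Conversely, if $n$ is a large enough multiple of $d^{1/6}(\log d)^{16/3}$ and $d$ is large, then Theorem \ref{thm:upper} applies and gives slack at most one. \qed

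\end{document}
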